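# Exact Attributions for Unrestricted Models: A Dichotomy by Rational Möbius Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact feature attributions are available for trees, product kernels and FANOVA Gaussian processes (GPs), in each case because the model class is restricted. We determine when the restriction can be dropped: when can an arbitrary backbone be wrapped into a fully expressive model that returns its own exact attributions?

For semivalues and probabilistic interaction indices, the answer depends on whether the Möbius weight is a *rational function* of the interaction order. If an index of order $s$ has weight $q/p$ in lowest terms, the optimal cost for $d$ features is $\Theta(d^\kappa)$ backbone values per input, where $\kappa=\max(\deg p,\ s+\deg q)$. Otherwise no polynomial cost suffices. Thus Shapley values cost $\Theta(d)$, while Banzhaf values cost $2^{\Omega(d)}$. Any nonzero correlation within pairs of features also raises the cost of conditional Shapley values to $2^{\Omega(d)}$. The lower bounds cover adaptive, nonlinear wrappers and follow from an uncertainty principle for attributions. Finally, for uniform binary features, we show that variance-based global Shapley values can be made exact together with the local ones.

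## 1 Introduction

Exact Shapley values are #P-hard to compute for general models [1]. Efficient exact methods therefore restrict the model, for example to trees [2], product kernels [3, 4] or specially wired networks [5]. Methods that train an unrestricted network to output its own Shapley values guarantee exactness only at a global optimum of the training loss [6].

Mohammadi, Muandet, Tiddi, Ten Teije and Chau [7] compute exact local and global Shapley values for FANOVA GPs. Their algorithms use the fact that both the prior and the Shapley value act on each Möbius component through its order alone. They conclude that exact explanation is compatible with expressive modeling when the model has suitable structure.

This raises a general question. *For which attributions can such structure be imposed on an arbitrary network or GP, and at what cost?* Hardness results do not answer it, because they concern a model that is given, whereas here the model may be designed. Our contributions are as follows.

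1. **Classifying the indices.** We give a necessary and sufficient condition for polynomial cost, and the optimal exponent whenever it holds (Theorem 3). Banzhaf values, which are cheaper than Shapley values on trees [8], are exponentially more expensive here.
2. **Explaining under dependence.** Arbitrarily weak pairwise correlation makes conditional Shapley values exponentially expensive (Theorem 7).
3. **Explaining the variance.** Global Shapley values are quadratic in the model and fall outside the classification. A different construction makes them exact too (Theorem 8).

The main work lies in the lower bounds. All proofs are in Appendix A.

## 2 Preliminaries

**Notations.** The features are $\mathcal D=\{1,\dots,d\}$. We write $x_S$ and $x_{-S}$ for the coordinates inside and outside $S$, and $|x|$ for the Hamming weight. Absent features are drawn from a product reference $\mu=\bigotimes_i\mu_i$, where each $\mu_i$ is supported on a bounded number of points. Implicit constants may depend on this bound and on the index.

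### 2.1 The FANOVA decomposition

Let $M_i$ average coordinate $i$ over $\mu_i$, and put

$$\Delta_i=I-M_i,\qquad \Delta_T=\prod_{i\in T}\Delta_i,\qquad P_R=\prod_{i\notin R}M_i,\qquad L=\sum_i\Delta_i .$$

The FANOVA components of $f$ are $f_S=\Delta_SP_Sf$. They are the Möbius coefficients of the value function $R\mapsto P_Rf(x)$ used in [7], and they satisfy

$$P_Rf=\sum_{S\subseteq R}f_S,\qquad \Delta_Tf=\sum_{S\supseteq T}f_S,\qquad Lf_S=|S|f_S .\tag{1}$$

### 2.2 Attribution indices

An *index* consists of an order $s\ge1$ and a probability measure $\xi$ on $(0,1]$. To each set $T$ of $s$ features it assigns

$$\psi_Tf=\sum_{S\supseteq T}w(|S|)\,f_S,\qquad w(k)=\int t^{k-s}\,d\xi(t).\tag{2}$$

This averages the joint contribution of $T$ over coalitions that contain each other feature with probability $t\sim\xi$. These indices are the semivalues [9] and cardinal-probabilistic interaction indices [10] with no atom at $t=0$. The Shapley value $\phi_i$ has $s=1$, uniform $\xi$ and $w(k)=1/k$.

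**Definition 1 (Rational index).** An index is *rational* if $w(k)=q(k)/p(k)$ for all large $k$, with $p,q$ coprime real polynomials. Its *exponent* is $\kappa=\max(\deg p,\ s+\deg q)$.

**Wrapping an unrestricted backbone.** Let the inputs range over $\{0,1\}^d$. A *backbone* is an arbitrary table $g$ on a finite index set of the designer's choice. It may list the outputs of a network on all its inputs, or the values of a GP sample path.

**Definition 2 (Exact architecture).** An *exact architecture of cost $Q$* is a procedure that, for every backbone $g$ and input $x$, reads at most $Q$ entries of $g$. It returns a prediction $f_g(x)$ and all exact attributions of $f_g$ at $x$. Reads may be adaptive, and computation is free. We allow two kinds:

- *digital*, where the entries are bits and $f_g$ depends on them arbitrarily;
- *linear*, where the entries are real and $f_g$ is linear in $g$.

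The architecture is *universal* if every binary labeling of the inputs equals $\mathbf 1[f_g>0]$ for some $g$.

## 3 Explaining unrestricted models locally

Our main result is the following.

**Theorem 3.** *Fix an index, and let the features be i.i.d. Bernoulli$(\theta)$ with $0<\theta<1$ fixed.*

1. *If the index is rational, every universal exact architecture has cost $\Omega(d^\kappa)$. There is a linear one of cost $O(d^\kappa)$ and a digital one of cost $O(d^\kappa\log d)$.*
2. *If the index is not rational, no sequence of universal exact architectures, one for each $d$, has polynomially bounded cost.*
3. *Suppose that $\xi$ is a point mass in $(0,1)$, or has density proportional to $t^{\alpha-1}(1-t)^{\beta-1}$ with $\beta$ not an integer. Then every universal exact architecture has cost greater than $2^{d/100}$ for all large $d$.*

### 3.1 The rational architecture

The upper bound comes from building the denominator of $w$ into the model. It holds for every product reference and input space.

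**Proposition 4.** *For a rational index, consider models $h+p(L)g$, where $g$ is arbitrary and $h$ is a sum of functions of fewer than $s$ features each.*

1. *The attributions are $\Delta_T\,q(L)g$. The prediction and all attributions at $x$ use $O(d^\kappa)$ values of $g$ and of the terms of $h$.*
2. *Every function has this form.*
3. *Let $|f|\le1$ and $\varepsilon,\eta\in(0,1)$. One can sample a model $\tilde f$ of this form with $\Pr(|\tilde f(x)-f(x)|>\varepsilon)\le\eta$ for every $x$. Here $|g|\le d^{O(1)}$, and $g$ and $h$ are linear combinations of $d^{O(1)}\varepsilon^{-2}\log(2/\eta)$ copies of $f$ with some inputs frozen.*

Part 3 shows that a small model needs only a polynomially larger backbone.

For the Shapley value, $g$ is the potential of Hart and Mas-Colell [11], and $\phi_i=\Delta_ig$ is their identity. Stern and Tettenhorst [12] give a related formulation through a Poisson equation. Parametrizing a model by an antiderivative is also a known device for exact integration [13, 14].

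**Stochastic Shapley values for any kernel.** Take $g\sim\mathcal{GP}(0,\mathsf k)$, an independent Gaussian constant $h$, and $f=h+Lg$. Let $\mathsf k_{ij}$ be $\mathsf k$ with $\Delta_i$ and $\Delta_j$ applied to its two arguments. Given $n$ observations $(\mathbf X,\mathbf y)$ with Gaussian noise and total covariance $\Sigma$, put $\boldsymbol\ell_i=\sum_j\mathsf k_{ij}(x,\mathbf X)$. Gaussian conditioning gives

$$\mathbb E[\phi_i\mid \mathbf y]=\boldsymbol\ell_i^\top\Sigma^{-1}\mathbf y,\qquad \operatorname{Cov}(\phi_i,\phi_j\mid \mathbf y)=\mathsf k_{ij}(x,x)-\boldsymbol\ell_i^\top\Sigma^{-1}\boldsymbol\ell_j .$$

These have the form obtained in [7] for FANOVA kernels. After training they need $O(nd^2)$ evaluations of an arbitrary kernel.

### 3.2 An uncertainty principle for attributions

The *footprint* of a function $\delta$ is the set of inputs at which $\delta$, or one of its attributions, is nonzero. If $\delta$ is the difference of two models, it is the set on which their predictions or explanations differ. A cheap, expressive architecture must allow a change with a small footprint.

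**Lemma 5.** *Consider any attribution that is linear in the model. Suppose that the classifiers $\mathbf 1[f_g>0]$ of an exact architecture of cost $Q$ shatter $N\ge1$ inputs. Then two of its models differ by a function $\delta\ne0$ whose footprint has at most $Q2^d/N$ points.*

The next lemma is the key step. It turns a small footprint into an algebraic constraint on the weights. It allows arbitrary weights $w$ in (2), and also $s=0$. Put $\omega=(\theta-1)/\theta<0$.

**Lemma 6.** *Consider $n$ i.i.d. Bernoulli$(\theta)$ features, with $n$ large in terms of $s$. Let $\delta\neq0$ have a footprint of at most $K\le2^{n/100}$ points. Then there are integers $m\ge0.48n$ and $0\le r\le\log_2K$ with $\binom mr\le K$, such that*

$$w(k)\big(a_0(k)+\omega^ka_1(k)\big)=b_0(k)+\omega^kb_1(k)\quad\text{for all integers }k\in[n/3,\,2n/3].\tag{3}$$

*Here $a_0,a_1$ are polynomials of degree at most $r$, not both zero, and $b_0,b_1$ have degree at most $r-s$. If $\delta$ has only components of even order, then $a_0(k)+\omega^ka_1(k)\ne0$ for some even $k$.*

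The idea is to antisymmetrize $\delta$ in two coordinates. This shifts all orders by one and, for a suitable pair, removes a third of the footprint. It can be repeated only $O(\log K)$ times, after which $\delta$ is symmetric in about half of the coordinates. The Möbius coefficients of a sparse symmetric function have the form that appears in (3).

### 3.3 Dependent features

Let $d=2n$, and group the features into independent pairs $(X_j,X_j')\in\{\pm1\}^2$ with uniform marginals and correlation $\rho\in(-1,1)$. Use the conditional value function $R\mapsto\mathbb E[f(X)\mid X_R=x_R]$. For $\rho=0$, Theorem 3 gives Shapley values at cost $\Theta(d)$.

**Theorem 7.** *If $\rho\ne0$, every universal exact architecture for conditional Shapley values has cost greater than $2^{d/400}$ for all large even $d$.*

## 4 Explaining the global variance

The global Shapley value [7, 15] is

$$\phi_i^G(f)=\sum_{S\ni i}\frac{\operatorname{Var}(f_S)}{|S|}.$$

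For $f=h+Lg$ it equals $\mathbb E[g\cdot L\Delta_ig]$, which is still an average over all $2^d$ inputs. Instead of computing this average, we estimate it and adjust the model until a nearby known value is exact.

**Theorem 8.** *Let the features be uniform on $\{0,1\}^d$, let $f$ be a black box with $|f|\le1$, and let $\varepsilon\in(0,1)$. A randomized procedure outputs numbers $h,t_1,\dots,t_d$ and a program for a function $g$. With probability at least $1-2^{-d}$, the model $\tilde f=h+Lg$ satisfies*

$$\|\tilde f-f\|_\infty\le\varepsilon,\qquad \phi_i(\tilde f)=\Delta_ig,\qquad \phi_i^G(\tilde f)=t_i\quad\text{for all }i.$$

*The procedure, and each evaluation of $g$, uses $\mathrm{poly}(d,1/\varepsilon)$ calls to $f$, arithmetic operations and square roots.*

## 5 Illustrations

The table applies Theorem 3 to common indices. Costs are for linear architectures, and $\mathrm{Beta}(\alpha,\beta)$ has the density in part 3.

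| Index | $\xi$ | $w(k)$, up to a constant | Optimal cost |
|---|---|---|---|
| Shapley value | uniform | $1/k$ | $\Theta(d)$ |
| Shapley interaction [16] | uniform | $1/(k-s+1)$ | $\Theta(d^s)$ |
| Top-order Shapley–Taylor [17] | $\mathrm{Beta}(1,s)$ | $1/\binom ks$ | $\Theta(d^s)$ |
| Top-order Faith-Shap [18] | $\mathrm{Beta}(s,s)$ | $\Gamma(k)/\Gamma(k+s)$ | $\Theta(d^s)$ |
| Beta Shapley [19], integer $\beta$ | $\mathrm{Beta}(\alpha,\beta)$ | $\Gamma(k-1+\alpha)/\Gamma(k-1+\alpha+\beta)$ | $\Theta(d^\beta)$ |
| Beta Shapley, other $\beta$ | $\mathrm{Beta}(\alpha,\beta)$ | as above | $2^{\Theta(d)}$ |
| Banzhaf value or interaction | point mass at $1/2$ | $2^{-k}$ | $2^{\Theta(d)}$ |

## 6 Discussion

For rational indices and independent features, exactness requires no restriction on the backbone, and clearing the denominator of the Möbius weight is an optimal way to obtain it. For every other index, and for conditional Shapley values on correlated pairs, an efficient exact method must give up universality or use the internal structure of the backbone.

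Our lower bounds are black-box bounds. We do not treat interventional values with a dependent background, and we have not optimized the polynomial overheads in Proposition 4 and Theorem 8.

## References

1. G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *JAIR*, 2022.
2. S. Lundberg et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2020.
3. M. Mohammadi, S. L. Chau, K. Muandet. Computing exact Shapley values in polynomial time for product-kernel methods. arXiv:2505.16516.
4. M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP. arXiv:2605.05870.
5. L. Chen, S. Lou, K. Zhang, J. Huang, Q. Zhang. HarsanyiNet. *ICML*, 2023.
6. A. Alkhatib, R. Bresson, H. Boström, M. Vazirgiannis. Prediction via Shapley value regression. *ICML*, 2025.
7. M. Mohammadi, K. Muandet, I. Tiddi, A. Ten Teije, S. L. Chau. Exact Shapley attributions in quadratic-time for FANOVA Gaussian processes. arXiv:2508.14499.
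8. A. Karczmarz et al. Improved feature importance computations for tree models: Shapley vs. Banzhaf. arXiv:2108.04126.
9. P. Dubey, A. Neyman, R. Weber. Value theory without efficiency. *Math. Oper. Res.*, 1981.
10. K. Fujimoto, I. Kojadinovic, J.-L. Marichal. Axiomatic characterizations of probabilistic and cardinal-probabilistic interaction indices. *Games Econ. Behav.*, 2006.
11. S. Hart, A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.
12. A. Stern, A. Tettenhorst. Hodge decomposition and the Shapley value of a cooperative game. *Games Econ. Behav.*, 2019.
13. C. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. *JRSS B*, 2017.
14. D. Lindell, J. Martel, G. Wetzstein. AutoInt. *CVPR*, 2021.
15. A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA JUQ*, 2014.
16. M. Grabisch, M. Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. *Int. J. Game Theory*, 1999.
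17. M. Sundararajan, K. Dhamdhere, A. Agarwal. The Shapley Taylor interaction index. *ICML*, 2020.
18. C.-P. Tsai, C.-K. Yeh, P. Ravikumar. Faith-Shap. *JMLR*, 2023.
19. Y. Kwon, J. Zou. Beta Shapley. *AISTATS*, 2022.
20. S. Hart. A note on the edges of the $n$-cube. *Discrete Math.*, 1976.
21. G. Owen. Multilinear extensions of games. *Management Science*, 1972.
22. G. Uribarri, A. Matakos. The price of exact Shapley values. arXiv:2612.00325.

## A Proofs

We use two standard facts.

**(F1) Linear recurrences.** Let $\lambda_1,\dots,\lambda_n$ be distinct and nonzero, and let $\pi_1,\dots,\pi_n$ be polynomials of degree at most $D$. If $\sum_i\pi_i(k)\lambda_i^k$ vanishes at $n(D+1)$ consecutive integers, then every $\pi_i$ is zero.

**(F2) Blaschke's condition.** Let a function be holomorphic and of polynomial growth on $\operatorname{Re}z>s$. If it vanishes on a set of integers with $\sum1/k=\infty$, it is identically zero. Dividing by a power of $z$ reduces this to the bounded case.

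The function $w(z)=\int t^{z-s}d\xi(t)$ is bounded and continuous on $\operatorname{Re}z\ge s$, and holomorphic in the interior. For a rational index, (F2) gives $pw=q$ on this half-plane. By coprimality, every root of $p$ has real part less than $s$.

### A.1 Proof of Proposition 4

**Part 1.** The function $h$ has no component of order at least $s$. By (1), the attribution is

$$\sum_{S\supseteq T}w(|S|)\,p(|S|)\,g_S=\Delta_T\,q(L)g.$$

This and $p(L)g$ involve only points obtained from $x$ by replacing at most $\kappa$ coordinates by reference values. Also, $h$ has $O(d^{s-1})$ terms.

**Part 2.** If $p$ is constant, take $g=f/p$ and $h=0$ in parts 2 and 3. Otherwise, partial fractions give

$$\frac1{p(k)}=\int_0^1t^k\nu(t)\,dt\qquad(k\ge s),$$

where the real function $\nu$ is a combination of terms $t^{-z-1}(\log t)^j$ with $p(z)=0$. Since $\operatorname{Re}z<s$, the integral $C_0=\int t^s|\nu|\,dt$ is finite.

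For $|R|\ge s$ set $c_R=\int t^{|R|}(1-t)^{d-|R|}\nu(t)\,dt$. Because $\Pr(\mathrm{Bin}(d,t)\ge s)\le d^st^s$, we have $C_1:=\sum_R|c_R|\le C_0d^s$. Define

$$G=\sum_{|R|\ge s}c_RP_R,\qquad H=\sum_{|S|<s}\Delta_SP_S.$$

For $|S|\ge s$ we have $Gf_S=\sum_{R\supseteq S}c_Rf_S=f_S/p(|S|)$. Hence

$$f=Hf+p(L)\,G(I-H)f.\tag{4}$$

**Part 3.** Independently draw $Z,Z'\sim\mu$ and a set $R$ with probability $|c_R|/C_1$. Obtain $\hat H$ from $H$ by replacing $P_Su(x)$ with $u(x_S,Z_{-S})$. Put

$$\hat Gu(x)=C_1\operatorname{sign}(c_R)\,u(x_R,Z'_{-R}).$$

By (4) and independence, $\hat Hf+p(L)\hat G(I-\hat H)f$ has mean $f(x)$ at each $x$. It has the required form, and each operator in it has sup-norm $d^{O(1)}$. Average independent copies and apply Hoeffding's inequality. ∎

### A.2 Proof of Lemma 5

Call an entry *influential at $g$* if changing it alone can change $f_g$. We first find a backbone with at least $N$ influential entries.

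In the linear case the models span a space of dimension at least $N$, so any $g$ will do.

In the digital case there are at least $2^N$ distinct models. So one of them is produced by a set of backbones of density at most $2^{-N}$. By the edge-isoperimetric inequality [20], the points of a subset of a Boolean cube with density $\pi$ have on average at least $\log_2(1/\pi)$ neighbors outside it. This gives the required $g$.

On this backbone, the $2^d$ inputs make at most $Q2^d$ reads in total. So some influential entry is read by at most $Q2^d/N$ inputs. Change it, and let $\delta\neq0$ be the change in the model. Every other input produces the same run as before. By exactness and linearity, $\delta$ and its attributions vanish there. ∎

### A.3 Proof of Lemma 6

Write $\delta_S(x)=\hat\delta(S)\prod_{i\in S}(x_i-\theta)$, where

$$\hat\delta(S)=\sum_x\delta(x)\prod_{i\in S}(2x_i-1)\prod_{i\notin S}\mu_i(x_i).\tag{5}$$

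**Step 0: Isolation.** *If $\delta\ne0$ has at most $K$ nonzero values, then for every $S_0$ there is an $S$ with $|S\triangle S_0|\le\log_2K$ and $\hat\delta(S)\ne0$.*

Repeatedly choose a coordinate on which the remaining support points disagree, and fix it to its rarer value. After fixing a set $J$ of at most $\log_2K$ coordinates, one point remains.

In (5) for $S_0$, replace the factors indexed by $J$ by the indicator of these fixed values. The sum now has exactly one nonzero term. The functions $2x_i-1$ and $\mu_i(x_i)$ span all functions of $x_i$. So this sum is a linear combination of coefficients $\hat\delta(S)$ with $S\triangle S_0\subseteq J$, and one of them is nonzero.

**Step 1: Antisymmetrization.** We maintain a nonzero function $\delta$ on a set of remaining coordinates, and an offset $c$, initially $0$. Let $F$ be its footprint for the weights $w(c+\cdot)$. For two coordinates $i,j$, put

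$$\partial_{ij}\delta=\delta|_{x_i=1,\,x_j=0}-\delta|_{x_i=0,\,x_j=1}.$$

Its coefficient at $S$ is $\hat\delta(S\cup i)-\hat\delta(S\cup j)$, and both sets have size $|S|+1$. So for $T$ avoiding $i$ and $j$, the function $\partial_{ij}\psi_T\delta$ is the attribution of $\partial_{ij}\delta$ with offset $c+1$. With that offset, the footprint of $\partial_{ij}\delta$ therefore has at most $\#\{x\in F:x_i\ne x_j\}$ points.

Call $i,j$ *close* if $x_i=x_j$ for at least a third of the points of $F$. While some close pair has $\partial_{ij}\delta\ne0$, replace $\delta$ by $\partial_{ij}\delta$ and increase $c$ by one. The footprint stays nonempty and shrinks to at most $2/3$ of its size. So the process stops with $c\le\log_{3/2}K\le0.02n$.

Now $\delta$ is invariant under swapping any close pair. Among any three bits two are equal, so any three coordinates contain a close pair. Hence the graph of close pairs has at most two connected components. Its largest component $U$ has size

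$$m\ge(n-2c)/2\ge0.48n.$$

Transpositions along a connected graph generate the symmetric group, so $\delta$ is symmetric in $U$.

**Step 2: Removing the other coordinates.** Let $W$ be the remaining coordinates outside $U$, so that $n=2c+|W|+m$. By Step 0, some nonzero coefficient has an index set meeting $W$ in a set $S$ with

$$\big||S|-|W|/2\big|\le0.01n+1.$$

Sum out the coordinates in $W$ using the factors of (5) for $S$, and increase $c$ by $|S|$. The result is a nonzero symmetric function on $U$, with coefficients $R\mapsto\hat\delta(R\cup S)$. Its footprint lies in the projection of $F$. Call this function $\delta$ again.

We now have $|c+m/2-n/2|\le0.01n+1$. For large $n$ it follows that

$$[n/3,\,2n/3]\subseteq[c+s,\;c+m].\tag{6}$$

**Step 3: The symmetric case.** The footprint is now a union of layers $\{|x|=j\}$. Let $r$ be the largest value of $\min(j,m-j)$ among them. Then $2^r\le\binom mr\le K$.

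Put $g=\sum_{|S|\ge s}w(c+|S|)\delta_S$, so that $\psi_T\delta=\Delta_Tg$. Write $g(x)=\bar g(|x|)$, and let $\nabla$ be the forward difference. Then

$$\Delta_Tg(x)=\prod_{i\in T}(x_i-\theta)\cdot\nabla^s\bar g(|x_{-T}|).$$

The left side vanishes for $r<|x|<m-r$, and the product never vanishes. Since $x_T$ is free, $\nabla^s\bar g(j)=0$ for all $0\le j\le m-s$ with $r-s<j<m-r$.

Thus $\bar g$ agrees with a polynomial of degree less than $s$ on all layers $r-s<j<m-r+s$. Subtracting this polynomial changes no coefficient of order at least $s$. It leaves a symmetric function $g'$ supported on layers with $\min(j,m-j)\le r-s$.

For $|S|=l$, the coefficient (5) of the indicator of layer $j$ is the coefficient of $y^j$ in

$$(y-1)^l\,(1-\theta+\theta y)^{m-l}.$$

By the binomial theorem, this is $(\theta-1)^{-l}$ times a polynomial in $l$ of degree at most $j$. For layer $m-j$ it is $\theta^{-l}$ times such a polynomial.

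For $s\le l\le m$ we have $\hat g'(S)=w(c+l)\hat\delta(S)$. Multiply by $(\theta-1)^l$ and substitute $l=k-c$. By (6), this gives (3) with the stated degrees. The polynomials $a_0,a_1$ are not both zero because $\delta\ne0$.

Finally, every final coefficient of order $k-c$ is a linear combination of original coefficients of order $k$. This proves the claim about even orders. ∎

### A.4 Proof of Theorem 3

Relabel the bits so that $\theta\ge1/2$. Then $-1\le\omega<0$. By Lemma 5, a universal architecture of cost $Q$ yields a nonzero function with a footprint of at most $Q$ points.

**Part 1.** Proposition 4 gives the linear architecture, whose backbone stores $g$ and the terms of $h$. For a $\pm1$ labeling $f$, the entries supplied by (4) are bounded by $d^{O(1)}$. Rounding them to $O(\log d)$ bits changes the model by less than $1$. Attributions are exact for every stored table, so this gives the digital architecture.

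For the lower bound we may assume $Q\le d^\kappa$. Lemma 6 applies with $r=O(\log d)$. Multiplying (3) by $p$ shows that

$$(qa_0-pb_0)(k)+\omega^k(qa_1-pb_1)(k)=0$$

on at least $d/3-1$ consecutive integers. By (F1), $qa_i=pb_i$ for both $i$. Choose $i$ with $a_i\ne0$. Then $b_i\ne0$, and coprimality gives $p\mid a_i$ and $q\mid b_i$. Hence $r\ge\kappa$ and

$$Q\ge\binom mr\ge\binom m\kappa=\Omega(d^\kappa).$$

**Preparation for parts 2 and 3.** For $\sigma=\pm1$ define the entire functions

$$A_\sigma(z)=a_0(z)+\sigma|\omega|^za_1(z),\qquad B_\sigma(z)=b_0(z)+\sigma|\omega|^zb_1(z).$$

Equation (3) says that $wA_\sigma=B_\sigma$ at the integers of $J_d=[d/3,2d/3]$ with $(-1)^k=\sigma$. Either of the following implies that $w$ is rational.

- **(i)** $\theta=1/2$, and $wA_\sigma\equiv B_\sigma$ for some $\sigma$ with $A_\sigma\not\equiv0$. In this case $A_\sigma,B_\sigma$ are polynomials.
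- **(ii)** $\theta>1/2$, and $wA_\sigma\equiv B_\sigma$ for both signs. Adding and subtracting gives $wa_i\equiv b_i$ for both $i$.

When $\theta>1/2$, both functions $A_\sigma$ are automatically nonzero. Below we apply (F1) along integers of one parity, which only squares the bases.

**Part 2.** Suppose the cost is polynomially bounded.

If $\theta=1/2$, first replace each model by $(f(x)+f(\mathbf 1-x))/2$. The flip $x\mapsto\mathbf 1-x$ multiplies $f_S$ by $(-1)^{|S|}$, so it commutes with $\psi_T$. We obtain an exact architecture of twice the cost that shatters $2^{d-1}$ inputs and has only even-order components. Lemmas 5 and 6 then give $A_{+1}\not\equiv0$, and we take $\sigma=+1$. If $\theta>1/2$, we run the following argument for each sign.

Since $\binom mr$ is polynomially bounded, $r$ is at most a constant $r_0$. For each large $d$ we have functions $A^d\not\equiv0$ and $B^d$ with $wA^d=B^d$ at the integers of $J_d$ of the chosen parity.

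The function $B^dA^{d+1}-B^{d+1}A^d$ vanishes at all such integers in $J_d\cap J_{d+1}$. It has at most three exponential terms, with coefficients of degree at most $2r_0$. By (F1) it vanishes identically for all $d\ge d_0$, where $d_0$ is the same for both signs. So the meromorphic function $B^d/A^d$ does not depend on $d\ge d_0$. It follows that

$$\big(wA^{d_0}-B^{d_0}\big)\,A^d=0$$

at the integers of that parity in $J_d$.

By (F1), $A^d$ cannot vanish on a run of $2(r_0+1)$ consecutive integers of one parity. Every such run of large integers lies in some $J_d$, and therefore contains a zero of $wA^{d_0}-B^{d_0}$. This function has polynomial growth because $|\omega|\le1$, so it is zero by (F2). By (i) or (ii), $w$ is rational.

**Part 3.** These weights are not rational: they decay geometrically, or like $k^{-\beta}$ with $\beta$ not an integer. However, $w(k+2)=R(k)w(k)$, where $R$ is a ratio of polynomials of degree at most two, with no zero or pole in $[s,\infty)$.

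Suppose $Q\le2^{d/100}$, so that Lemma 6 applies with $r\le0.01d$. Fix a sign with $A_\sigma\not\equiv0$ and drop the subscript. Then

$$B(k+2)A(k)=R(k)B(k)A(k+2)$$

at $d/6-2$ or more consecutive integers of one parity. After clearing the denominator, (F1) needs only $3(2r+3)\le0.06d+9$ of them. So the identity holds everywhere, and $B/A$ satisfies the same recurrence as $w$.

By (F1), some $k_0\in J_d$ of that parity has $A(k_0)\ne0$. The functions $B/A$ and $w$ agree there, and hence at $k_0+2,k_0+4,\dots$. By (F2), $wA\equiv B$. Now (i) or (ii) makes $w$ rational, a contradiction. ∎

### A.5 Proof of Theorem 7

Describe a pair by $X$ and $Z=\mathbf 1[X=X']$. These are independent, and $Z$ is Bernoulli$(\theta)$ with $\theta=(1+\rho)/2$. Revealing each member of the pair with probability $t$ gives the operator

$$T_t=(1-t)^2\,\mathbb E+t(1-t)\big(\mathbb E[\,\cdot\mid X]+\mathbb E[\,\cdot\mid X']\big)+t^2I.$$

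Direct calculation gives the following eigenbasis.

| Eigenfunction | Eigenvalue |
|---|---|
| $1$ | $1$ |
| $Z-\theta$ | $t^2$ |
| $X\,\mathbf 1[Z=1]=(X+X')/2$ | $\lambda_1(t)=t(1+\rho-\rho t)$ |
| $X\,\mathbf 1[Z=0]=(X-X')/2$ | $\lambda_0(t)=t(1-\rho+\rho t)$ |

A Shapley value is the integral, along the diagonal, of a partial derivative of the game's multilinear extension [21]. So the two Shapley values of pair $j$ sum to

$$\Phi_j=\int_0^1\frac{dT_t^{(j)}}{dt}\prod_{l\ne j}T_t^{(l)}\,dt.$$

Suppose the cost is at most $K=2^{n/200}$. Lemma 5 gives a nonzero $\delta(x,z)$ with a footprint of at most $K$ points. Fix $z^*$ with $\delta(\cdot,z^*)\ne0$. Apply Step 0 of A.3 to this function of $n$ uniform bits, with $|S_0|=\lfloor n/20\rfloor$. We obtain a set $A$ of size $a\in[0.04n,\,0.06n]$ such that $\Lambda\delta\neq0$, where

$$(\Lambda u)(z_{-A})=\mathbb E_x\Big[u(x,z_A^*,z_{-A})\prod_{l\in A}x_l\Big].$$

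On a pair $l\in A$, the map $\Lambda$ extracts the coefficient of $X\,\mathbf 1[Z=z_l^*]$. On any other pair, it keeps $1$ and $Z-\theta$ and removes the other two eigenfunctions. Put

$$F(t)=\prod_{l\in A}\lambda_{z_l^*}(t)=\sum_{i=a}^{2a}F_it^i.$$

With $L$ acting on the $n-a$ remaining Bernoulli$(\theta)$ bits, we get

$$\Lambda\sum_{j\in A}\Phi_j\delta=w(L)\,\Lambda\delta,\qquad w(k)=\int_0^1F'(t)\,t^{2k}\,dt=\sum_i\frac{iF_i}{i+2k}.$$

Thus $\Lambda\delta$ has a footprint of at most $K$ points for these weights, with $s=0$.

The reduced denominator of $w$ has degree $e$, the number of nonzero $F_i$, so $e\le a+1$. Since $0<|\rho|<1$, the polynomial $F$ has $a$ nonzero real roots, counted with multiplicity. Descartes' rule of signs gives $a\le2(e-1)$, so $e>0.02n$.

Lemma 6, applied to $n-a\ge0.94n$ bits, gives (3) with $r\le n/200$. For large $n$ its interval contains more than $2(e+r+1)$ integers. As in Part 1 of A.4, (F1) shows that the denominator of $w$ divides a nonzero $a_i$. Hence $r\ge e>0.02n$, a contradiction. ∎

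### A.6 Proof of Theorem 8

For bounded $d$ use enumeration, so assume that $d$ is large. Identify the cube with $\mathbb F_2^d$, with unit vectors $e_j$, and let $\langle u,v\rangle=\sum_xu(x)v(x)$. The operator $B_i=L\Delta_i$ is symmetric and couples only points at distance at most two. Moreover,

$$\phi_i^G(h+Lg)=2^{-d}\langle g,B_ig\rangle.$$

Proposition 4 and a union bound give $h$ and $g_0$ with $|g_0|\le d^{O(1)}$ and $\|h+Lg_0-f\|_\infty\le\varepsilon/2$, except with probability $2^{-d-1}$.

**Blocks.** Let $u=\lceil3\log_2d\rceil+1$. Using Varshamov's greedy construction, build a $u\times d$ binary matrix that starts with the identity and in which any four columns are independent. Each new column must avoid at most $d^3<2^u$ vectors, so this is possible. The kernel of the matrix is a code of distance at least five.

Put $\ell=u+\lceil\log_2(d(d+1))\rceil$. A *block* is a subcube in which only the first $\ell$ coordinates vary. It has $2^\ell=d^{O(1)}$ points and contains $2^{\ell-u}\ge d(d+1)$ codewords. Set $\tau=\varepsilon^2/(2^{\ell+3}d^2)$.

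**Spreading the variance.** Draw independent uniform shifts $y_1,\dots,y_N$, and define

$$v_i(x)=\frac1N\sum_{l=1}^N(g_0\cdot B_ig_0)(x+y_l).$$

For every choice of shifts, $\sum_xv_i(x)=\langle g_0,B_ig_0\rangle$. For a suitable $N=\mathrm{poly}(d,1/\varepsilon)$, Hoeffding's inequality and a union bound give $|v_i(x)-v_i(0)|\le\tau$ for all $i$ and $x$, except with probability $2^{-d-1}$.

**Local corrections.** For a codeword $z$, let $\chi_{z,j}=\mathbf 1_z-\mathbf 1_{z+e_j}=2\Delta_j\mathbf 1_z$. Fourier expansion gives

$$\Gamma_{ij}:=\langle\chi_{z,j},B_i\chi_{z,j}\rangle=\frac4{2^d}\sum_{S\ni i,j}|S|=\frac{d+2}2+\frac d2\,\mathbf 1[i=j].$$

Thus $\Gamma\mathbf 1=\gamma\mathbf 1$ with $\gamma=d(d+3)/2$. Also,

$$\Gamma^{-1}=\frac2d\Big(I-\frac{d+2}{d(d+3)}\mathbf 1\mathbf 1^\top\Big)$$

has absolute row sums at most $4/d\le1$. Functions $\chi$ attached to different codewords have supports at distance at least three, so they have no cross terms under any $B_i$.

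In each block, choose $d$ disjoint groups of $d+1$ codewords by a fixed rule. For group $j$, choose by a fixed rule a unit vector $(c_z)$ such that $\zeta_j=\sum_zc_z\chi_{z,j}$ is orthogonal to $B_1g_0,\dots,B_dg_0$. This is possible because there are $d$ homogeneous equations in $d+1$ unknowns. Then $\langle\zeta_j,B_i\zeta_j\rangle=\Gamma_{ij}$.

**Reaching the targets.** Put $t_i=v_i(0)+\gamma\tau$. For each block $\mathcal B$, let

$$\lambda^{\mathcal B}=\Gamma^{-1}\sum_{x\in\mathcal B}\big(t-v(x)\big)\in\mathbb R^d.$$

By the bounds above, its entries lie in $[0,\,2^{\ell+1}\tau]$. Define

$$g=g_0+\sum_{\mathcal B}\sum_j\sqrt{\lambda_j^{\mathcal B}}\;\zeta_j^{\mathcal B}.$$

All cross terms vanish, so

$$\langle g,B_ig\rangle=\langle g_0,B_ig_0\rangle+\sum_x\big(t_i-v_i(x)\big)=2^dt_i .$$

The corrections have disjoint supports, and $L$ has sup-norm at most $d$. Hence

$$\|L(g-g_0)\|_\infty\le d\sqrt{2^{\ell+1}\tau}=\varepsilon/2.$$

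The formula for the local Shapley values is Proposition 4. Finally, at most one codeword lies within distance one of a given $x$. Evaluating $g(x)$ needs only $g_0(x)$ and the data of that codeword's block, which have polynomial cost. ∎

## Frequently Asked Questions (FAQ)

**Q1: Banzhaf values of trees are tractable. Does this contradict Theorem 3?**

No. Those algorithms read the whole tree. A class of trees that realizes every labeling must contain trees of exponential size.

**Q2: How does this differ from known query lower bounds?**

Uribarri and Matakos [22] show that exact Shapley values of a *given* model of fixed interaction order $t$ need $\Theta(d^{\lceil t/2\rceil})$ evaluations, and their lower bound also covers Banzhaf indices. Here the interaction order is unrestricted, and the designer chooses how the model depends on the backbone. That freedom separates the two indices.
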